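# Crane Scheduling with Energy Saving: Three Is the Buffer Augmentation Threshold on a Line

Claude

*Autonomous unpublished manuscript*

**Abstract.** A crane that lowers a container can reuse the released energy if its next lift is within a distance $e$, the energy buffer. Gao, Jaehn, Li, Ma and Zhang introduced the problem of ordering $n$ moves of identical containers in a one-dimensional storage area so as to minimize energy consumption, and left its hardness open. We determine how much additional buffer a polynomial-time algorithm needs in order to compete with the optimum. For arbitrary processing lengths, we find in $O(n^4)$ time a schedule that consumes no more energy with buffer $3e$ than the best schedule does with buffer $e$. With buffer $\alpha e$ for any $\alpha<3$, it is NP-hard to come within a factor $n^{1-\varepsilon}$ of that optimum, for any fixed $\varepsilon>0$ and even when $e=1$. Consequently, the smallest buffer that meets a given energy budget can be approximated within a factor $3$ and, unless P = NP, within no smaller factor. When the storage area is an arbitrary metric space, we show that buffer $5e$ suffices.

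## 1 Introduction

Much of the energy used by a gantry crane in a container terminal goes into lifting. A flywheel can capture the energy released when a container is lowered, but it holds this energy only briefly [1]. The savings therefore depend on two decisions: how good a storage device to install, and in which order to move the containers.

Gao et al. [2] modeled the device by an *energy buffer* $e$. A lift is free if it takes place within distance $e$ of the preceding drop, and costs one unit otherwise. They gave polynomial-time algorithms for three cases: $e=0$, bounded buffer and processing lengths, and instances whose associated interval digraph is acyclic. For general instances they gave an $O(2^nn^2)$-time exact algorithm, and an algorithm with additive error $n-k$ and running time $n^{O(k)}$. They asked how to handle jobs of arbitrary length and how hard the general problem is. We answer both questions using resource augmentation [3], in which the algorithm may use a larger buffer than the optimum it is compared with.

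The closest earlier work concerns a single closed tour. Gilmore and Gomory [4] minimized the total empty travel on a line by patching the subtours of a sorted matching; see [5] for a survey and [6] for a recent connection with regenerative braking. Vairaktarakis [7] proved that minimizing the longest empty move under Gilmore–Gomory distances is NP-hard. Hardness of Hamiltonicity in interval digraphs is implicit in his result, and Plesník [8] proved it for digraphs with degree bound two. Kao and Sanghi [9] approximated the longest empty move within a factor $3$ for symmetric distances. In our terms, their guarantee applies when all jobs fit on one closed tour within the buffer, so that the sorted matching is the right starting point. In general, one must also decide which lifts to pay for, and these decisions change the matching and its subtours. Section 2 shows that the natural matching bound can then be wrong by a factor $\Omega(n)$ for every buffer below $5e$.

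Our main result is a sharp threshold at $3e$ in the model of [2].

- With buffer $3e$, a polynomial-time algorithm consumes at most the optimal energy for buffer $e$, with no multiplicative or additive loss (Theorem 7).
- With any buffer below $3e$, it is NP-hard to come within a factor $n^{1-\varepsilon}$ of that optimum. The same holds for an additive error $cn$, where $c>0$ is an absolute constant (Theorem 11).

The main new ingredient is a lower bound on the optimum that forbids only a special kind of subtour, which we call a *trap*. Traps can be removed optimally block by block, and all the subtours that remain can be patched within buffer $3e$.

**Paper Organization.** Section 2 fixes the notation and gives a motivating example. Section 3 describes which patching operations fit within buffer $3e$. Section 4 presents the algorithm, and Section 5 proves the matching hardness result. Section 6 shows that buffer $5e$ suffices in every metric space, and Section 7 concludes. The lemmas are proved in the appendices, except for the cited Lemma 6.

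## 2 Problem Formulation

We are given $n\ge1$ jobs and a buffer $e\ge 0$. Job $j$ moves a container from an integer slot $s_j$, its origin, to an integer slot $t_j$, its destination. With buffer $\beta$, the order $\pi=(j_1,\dots,j_n)$ consumes
$$E_\beta(\pi)=1+\bigl|\{i<n:\ |t_{j_i}-s_{j_{i+1}}|>\beta\}\bigr|$$
units of energy. Let $\mathrm{opt}(\beta)=\min_\pi E_\beta(\pi)$.

We call the $2n$ origins and destinations *ends*, and regard them as distinct even when they share a slot. The two ends of a job are *mates*. A set of ends is *closed* if it contains the mate of each of its members. For a destination $t$ and an origin $s$, we write $t\sim s$, or $s\sim t$, if $|t-s|\le e$. These pairs are the edges of the bipartite *buffer graph* $B$.

Fix an optimal order for buffer $e$. Its free transitions form a matching $M^*$ of $B$ with two properties.

- **(M1)** Exactly $\mathrm{opt}(e)$ origins and $\mathrm{opt}(e)$ destinations are unmatched.
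- **(M2)** There is no nonempty closed set whose ends are all matched among themselves. Indeed, the origin of the earliest job of a closed set is not matched inside the set.

Conversely, suppose that a matching of $B$ forms no cycle together with the jobs and leaves $k$ origins unmatched. It splits the jobs into $k$ chains, so $\mathrm{opt}(e)\le k$.

An instance is *connected* if $B$ becomes connected when mates are joined. A chain of free transitions stays in one connected part, so $\mathrm{opt}(e)$ is the sum of the optima of the parts. Concatenating orders costs at most the sum of their energies, for any buffer. Our algorithms therefore assume a connected instance.

**Example.** If $\mu$ is the size of a maximum matching of $B$, then (M1) gives $\mathrm{opt}(e)\ge\max\{1,n-\mu\}$. This bound is too weak for our purpose. Let $e=1$, and take $n/4$ far-apart clusters, each with ends $\sigma_1,\tau_1,\dots,\sigma_4,\tau_4$ in eight consecutive slots. Each cluster has jobs from $\sigma_i$ to $\tau_i$ for $i=2,3,4$. A further job goes from its $\sigma_1$ to the $\tau_1$ of the cyclically next cluster. The instance is connected and $\mu=n$, so the bound equals $1$.

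With a buffer $\beta<5$, the crane can pass from $\tau_i$ to $\sigma_j$ for free only if $-1\le j-i\le2$. If all four lifts of a cluster were free, these transitions would permute $\{1,2,3,4\}$. A cycle avoiding $1$ would be a cycle of jobs, so the permutation would be a $4$-cycle. It would then contain $4\to3\to2\to1$, and hence the forbidden transition $1\to4$. Thus $\mathrm{opt}(\beta)\ge n/4$.

## 3 Relationship to Subtour Patching

### 3.1 Blocks and Alignments

A *block* is the vertex set of a connected component of $B$. We represent an unmatched end by pairing it with a *dummy*, an artificial origin or destination that has a slot but belongs to no job. A *node* $v$ consists of a destination $t(v)$ and an origin $s(v)$, each real or dummy, with $t(v)\sim s(v)$.

**Definition 1 (Alignment).** Let $Q$ be a block with destinations $\tau_1\le\dots\le\tau_p$ and origins $\sigma_1\le\dots\le\sigma_q$, where $p,q\ge1$ and ties are broken in a fixed way. An *alignment* of $Q$ is a sequence of index pairs from $(1,1)$ to $(p,q)$ such that

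1. each index increases by $0$ or $1$ in each step, and
2. $\tau_i\sim\sigma_j$ for every pair $(i,j)$ in the sequence.

Each term $(i,j)$ is a node. Its destination is the real end $\tau_i$ if this is the first term with first index $i$, and is otherwise a dummy in the slot of $\tau_i$. Its origin is defined in the same way from $j$.

A block consisting of a single end has just one alignment: a node that pairs this end with a dummy in the same slot. We write $d(W)$ for the number of dummies in an alignment $W$.

Apart from the dummies, alignments are the monotone couplings used for the discrete Fréchet distance [10].

**Definition 2 (Links and Sealed Intervals).** Two consecutive nodes $u,v$ of an alignment, in this order, form a *link*. The link is

- *diagonal* if both indices increase;
- *forward* if $t(u)\sim s(v)$, and *backward* if $t(v)\sim s(u)$;
- *two-way* if it is both forward and backward, and *one-way* otherwise.

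A *sealed interval* is a nonempty set of consecutive nodes that contains no dummy and has only one-way links to nodes outside it.

**Lemma 3.** *Let $W$ be an alignment.*

1. *Every link is forward or backward, and every non-diagonal link is two-way.*
2. *Let $M$ be a perfect matching of the real and dummy ends of $W$ whose pairs all satisfy $t\sim s$. Then $M$ matches the ends of each sealed interval among themselves.*

The proof is in Appendix A.

### 3.2 Patching Within Three Times the Buffer

Suppose that every real end has been placed in exactly one node, using $2k$ dummies in total. Join the two ends of every node and the two ends of every job. The result consists of some cycles and of $k$ paths, each running from a dummy destination to a dummy origin. If $k\ge1$, add $k$ *dummy jobs* that join these paths into one cycle $C_0$. We call all the resulting cycles *subtours*. Every node lies on one subtour, and all dummies lie on $C_0$.

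A *patching tree* is a set $F$ of edges between nodes that becomes a spanning tree when each subtour is contracted to a vertex. The next lemma is the patching argument of [4].

**Lemma 4.** *Let $F$ be a patching tree and $\beta\ge e$. Suppose that each component of the forest formed by $F$ on the nodes is given a cyclic order in which $|t(u)-s(v)|\le\beta$ whenever $v$ immediately follows $u$. Then we obtain an order $\pi$ of the real jobs with $E_\beta(\pi)\le\max\{1,k\}$.*

Now let the nodes come from one alignment per block. The example in Section 2 shows that we cannot use every link in a long sequence of one-way links with the same direction. We therefore divide the links into *groups*. Each two-way link is a group by itself. Each maximal sequence of consecutive one-way links with the same direction is cut into pairs, starting from the left. A link left over at the right end is a group by itself.

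**Lemma 5.** *If a patching tree consists of links and contains at most one link of each group, then the cyclic orders required by Lemma 4 exist for $\beta=3e$ and can be found in linear time.*

Lemmas 4 and 5 are proved in Appendices B and C. To find such a tree, we use a known consequence of Edmonds' matroid intersection theorem.

**Lemma 6** ([11, Section 41.1a])**.** *Let the edges of a multigraph be partitioned into groups. There is a spanning tree with at most one edge from each group if and only if, for every $h$ and every partition of the vertices into $h+1$ nonempty classes, the edges between different classes meet at least $h$ groups. Such a tree can be found by intersecting a graphic matroid with a partition matroid.*

## 4 When the Energy Buffer Is Tripled

**Theorem 7.** *For every one-dimensional instance, one can compute in $O(n^4)$ time an order $\pi$ and an integer $k$ such that*
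$$E_{3e}(\pi)\le k\le\mathrm{opt}(e).$$

It remains to choose alignments that have few dummies and satisfy the condition of Lemma 6. Groups have at most two links, so the condition essentially asks that every union of dummy-free subtours account for two intervals. A trap is the configuration in which it accounts for only one.

### 4.1 Traps and the Algorithm

Call two blocks adjacent if some job has one end in each. Since the instance is connected, we can choose a rooted spanning tree on the blocks. In each non-root block, choose an end whose mate lies in the parent block, and call it the *anchor*.

We choose an alignment $W_Q$ for each block $Q$, handling children before parents. A block is *passive* if its chosen alignment has no dummy, and *active* otherwise. The *region* $\mathcal R(Q)$ consists of the proper descendants $T$ of $Q$ for which every block on the tree path from $T$ to $Q$, other than $Q$, is passive. The region is known by the time $Q$ is handled.

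**Definition 8 (Trap).** A sealed interval $I$ of an alignment of $Q$ is a *trap* if there is a closed set $X$ of ends, called a *witness*, such that

1. $X\cap Q$ is the set of ends of $I$, and
2. every other block $T$ that meets $X$ belongs to $\mathcal R(Q)$, and $X\cap T$ is the set of ends of a sealed interval of $W_T$ containing the anchor of $T$.

**Algorithm 1.**

1. Compute the blocks, the rooted tree and the anchors.
2. For each block $Q$, children before parents, let $W_Q$ be a trap-free alignment with the fewest dummies.
3. Set $k=\frac12\sum_Q d(W_Q)$ and form the subtours.
4. Find a patching tree of links with at most one link from each group.
5. Return $k$ and the order given by Lemmas 4 and 5.

### 4.2 Analysis

Let $u(Q)$ be the number of ends of $Q$ that $M^*$ leaves unmatched.

**Lemma 9.** *When a block $Q$ is handled, it has a trap-free alignment with at most $u(Q)+\sum_{T\in\mathcal R(Q)}u(T)$ dummies.*

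**Lemma 10.** *The chosen alignments give $k\ge1$, and the tree required in Step 4 exists.*

These lemmas are proved in Appendices D and E.

**Correctness.** Lemmas 4, 5 and 10 give $E_{3e}(\pi)\le k$. Regions contain only passive blocks, and a passive block lies in the region of an active block $Q$ only if $Q$ is its nearest active ancestor. Hence the sets $\{Q\}\cup\mathcal R(Q)$, for active $Q$, are pairwise disjoint. Lemma 9 and (M1) now give
$$2k=\sum_{Q\text{ active}}d(W_Q)\le\sum_{Q}u(Q)=2\,\mathrm{opt}(e).$$

**Time Complexity.** We first test whether a given set of ends of $Q$ has a witness. Start with $X$ equal to this set, and repeat two operations until nothing changes:

- add the mate of an end of $X$;
- if $X$ meets $T\in\mathcal R(Q)$, add the ends of the smallest sealed interval of $W_T$ that contains $X\cap T$ and the anchor.

This smallest interval exists because $W_T$ has no dummies. Every witness contains all the ends added. So a witness exists exactly when the process adds no new end of $Q$ and reaches no block outside $\{Q\}\cup\mathcal R(Q)$. Each end is added at most once, and the test takes $O(n)$ time. A sealed interval has the form $(i,j),(i+1,j+1),\dots,(i+r,j+r)$, so we tabulate the answers for $O(|Q|^3)$ candidates.

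Next, cut an alignment at its non-diagonal links into diagonal *stretches*. A node entered by a non-diagonal link contains a dummy, and such a link is two-way. Hence every sealed interval, together with its boundary links, lies in one stretch. Whether a stretch contains a trap thus depends only on its index pairs and on whether it is the first or the last stretch.

Step 2 is therefore a shortest path problem. There is an initial state, a final state, and a state for each index pair at which a later stretch can start. An arc represents either a trap-free stretch followed by a non-diagonal step, or a trap-free last stretch. Its cost is the number of dummies created by that step, and is zero for a last stretch. There are $O(|Q|^3)$ arcs. If stretches are extended one node at a time, each arc needs $O(|Q|)$ new table lookups. Summed over the blocks, Step 2 takes $O(n^4)$ time.

Finally, there are $n+k\le2n$ nodes, so the augmenting path algorithm for matroid intersection performs Step 4 within $O(n^4)$ time. This proves Theorem 7. ∎

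## 5 When the Energy Buffer Is Less Than Tripled

**Theorem 11.** *There is a constant $c>0$ such that, for every fixed $\varepsilon\in(0,1)$, it is NP-hard to distinguish the following two cases for one-dimensional instances with $n$ jobs and $O(n)$ slots:*

1. $\mathrm{opt}(1)\le n^{\varepsilon}$;
2. $\mathrm{opt}(\beta)\ge cn$ *for every* $\beta<3$.

*Hence, unless P = NP, no polynomial-time algorithm guarantees $E_{\alpha e}(\pi)\le n^{1-\varepsilon}\,\mathrm{opt}(e)+cn/2$ for any $\alpha<3$, even when $e=1$.*

We use a theorem of Feige [12, Proposition 2.1.2]. Consider CNF formulas in which each clause has three distinct variables and each variable occurs in exactly five clauses. For some $\delta>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a $\delta$ fraction of the clauses.

The reduction makes many copies of the formula share one truth assignment. Changing a variable between copies costs energy, and so does violating a clause.

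### 5.1 The Construction

Let the formula have $m$ clauses, and set $N=(4m)^{\lceil1/\varepsilon\rceil}$. Each variable receives a *track* of $20N$ consecutive slots, starting at an even slot. The track is divided into $N$ *rounds* of $20$ slots. Each round is divided into five *windows* of four slots, one for each occurrence of the variable. We write $(o,r)$ for the window of occurrence $o$ in round $r$.

A window has origins at offsets $0,2$ and destinations at offsets $1,3$. The origin at offset $2$ is *marked*. The marked destination is at offset $1$ for a positive occurrence and at offset $3$ for a negative one. The two marked ends are joined by a *marked edge* of $B$. The other two ends are *spare*. There are two kinds of jobs.

- For each clause with occurrences $o_1,o_2,o_3$, each round $r$, and each $i$ modulo $3$, a job goes from the marked origin of $(o_i,r)$ to the marked destination of $(o_{i+1},r)$. Its *level* is $2r$.
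- For each occurrence $o$ and $r=0,\dots,N$, a job goes from the spare origin of $(o,r)$ to the spare destination of $(o,r+1)$. Its level is $2r+1$. The ends named by $(o,0)$ and $(o,N+1)$ are additional isolated ends.

Place the tracks and the isolated ends at mutual distance at least $3$, with all origins in even slots and all destinations in odd slots. This uses $O(n)$ slots, where $n=3m(2N+1)$. Every distance between a destination and an origin is odd, so $\mathrm{opt}(\beta)\ge\mathrm{opt}(1)$ for all $\beta<3$. For $e=1$, each track is a path component of $B$.

### 5.2 Analysis

Direct each edge of $B$ from the job of its destination to the job of its origin. A spare destination in round $r$ has level $2r-1$. Its neighbors lie in round $r$ or $r+1$, so they have level at least $2r$. A marked destination in round $r$ has level $2r$. Apart from its marked edge, it can only be adjacent to a spare origin of level at least $2r+1$.

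Thus marked edges preserve the level, and all other edges increase it. The only cycles of jobs are therefore those formed by the three marked edges of one clause in one round.

The *true pattern* on a track matches offsets $0,1$ and offsets $2,3$ in every window. The *false pattern* consists of all the other edges of the track. A pattern contains a marked edge exactly when the corresponding literal is false.

**Completeness.** Given a satisfying assignment, use the corresponding pattern on each track. No clause has all three marked edges selected, so there is no cycle. The unmatched origins are the $3m$ isolated ones and at most one on each of the $3m/5$ tracks. Hence $\mathrm{opt}(1)\le4m\le n^\varepsilon$.

**Soundness.** Suppose that every assignment violates at least $\delta m$ clauses. Call a variable *damaged* in round $r$ if $M^*$ leaves one of its $20$ ends in that round unmatched. If it is undamaged, then $M^*$ alternates along these slots and agrees there with one of the two patterns. This defines an assignment for round $r$, with arbitrary values for the damaged variables.

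A violated clause without a damaged variable would have all three marked edges of that round in $M^*$, contrary to (M2). So each round has at least $\delta m/5$ damaged variables. By (M1),
$$\mathrm{opt}(1)\ge\frac{\delta mN}{10}\ge\frac{\delta n}{90}.$$
This proves the gap with $c=\delta/90$. For the last statement of the theorem, apply the gap with $\varepsilon/2$ and note that $n^{1-\varepsilon/2}+cn/2<cn$ for large $n$. ∎

In particular, minimum path cover is NP-hard to approximate within $n^{1-\varepsilon}$ on the interval digraphs of [2], even when all indegrees and outdegrees are at most two. The two theorems also settle the approximability of choosing the buffer itself.

**Corollary 12.** *Given jobs on a line and an energy budget $K\ge1$ as input, let $e^*$ be the smallest buffer with $\mathrm{opt}(e^*)\le K$. In polynomial time one can find a buffer $\beta\le3e^*$ and an order $\pi$ with $E_\beta(\pi)\le K$. Achieving any factor below $3$ is NP-hard.*

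*Proof.* The value $e^*$ is $0$ or one of the distances $|t_i-s_j|$. Apply Theorem 7 to each candidate $e$, and take the smallest one that returns $k\le K$. It is at most $e^*$, so we set $\beta=3e$. For hardness, use Theorem 11 with $\varepsilon=1/2$ and $K=\lfloor\sqrt n\rfloor$. For large $n$, its two cases give $e^*\le1$ and $e^*\ge3$. ∎

## 6 Crane Scheduling with Arbitrary Layouts

Alignments rely on the order of the slots. For other layouts, including two-dimensional storage areas, we can use the matching bound of Section 2 with a larger buffer. In this section, $|x-y|$ denotes distance in an arbitrary metric. The reduction to connected instances, property (M1) and Lemma 4 remain valid.

**Theorem 13.** *In every metric space, one can compute in polynomial time an order $\pi$ with $E_{5e}(\pi)\le\mathrm{opt}(e)$.*

*Proof.* Take a maximum matching of $B$, of size $\mu$. Make each matched pair a node, and pair each unmatched end with a dummy at the same point. Then $k=n-\mu$, so $\max\{1,k\}\le\mathrm{opt}(e)$. Since the instance is connected, the remaining edges of $B$ contain a patching tree. We order each component of its forest on the nodes by a directed version of Sekanina's traversal [13].

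Root the component. A child $v$ of $u$ is an *in-child* if $t(v)\sim s(u)$. Otherwise it is an *out-child*, and $t(u)\sim s(v)$. List the children $v_1,\dots,v_r$ of $u$ with the in-children first, and define the sequences
$$A(u)=u,\,Z(v_1),\dots,Z(v_r),\qquad Z(u)=A(v_1),\dots,A(v_r),\,u.$$
We read $A(\text{root})$ cyclically.

Call $(x,y)$ a *basic pair* if $x,y$ are a parent and a child in either order, or if $y$ is the next sibling of $x$. Every basic pair satisfies $|t(x)-s(y)|\le3e$. For a parent and a child, their four ends form a path with three edges. For siblings with parent $u$, we use the following walks.

| Types of $x,y$ | Walk |
|---|---|
| in, in | $t(x)\sim s(u)\sim t(y)\sim s(y)$ |
| in, out | $t(x)\sim s(u)\sim t(u)\sim s(y)$ |
| out, out | $t(x)\sim s(x)\sim t(u)\sim s(y)$ |

The last node of $A(u)$ is $u$ or a child of $u$, and so is the first node of $Z(u)$. Hence every consecutive pair in the cyclic order comes from a basic pair by replacing at most one member with a child of that member. The destinations of a parent and a child are within $2e$ of each other, and so are their origins. Every transition therefore has length at most $5e$, and Lemma 4 applies. ∎

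By the example in Section 2, the factor $5$ is best possible for this lower bound, even on a line.

## 7 Conclusion

For a single crane moving identical containers on a line, buffer $3e$ lets a polynomial-time algorithm match the optimum for buffer $e$. Unless P = NP, no smaller buffer permits even an $n^{1-\varepsilon}$-approximation. For general metric spaces, our results place the corresponding threshold between $3$ and $5$, and its value remains open. It would also be interesting to find the threshold when containers have different weights or when stored energy decays gradually.

## References

[1] M. M. Flynn, P. McMullen, O. Solis. Saving energy using flywheels. *IEEE Industry Applications Magazine* 14(6), 2008.

[2] Y. Gao, F. Jaehn, M. Li, W. Ma, X. Zhang. Crane scheduling problem with energy saving. arXiv:2510.10989, 2025.

[3] B. Kalyanasundaram, K. Pruhs. Speed is as powerful as clairvoyance. *Journal of the ACM* 47(4), 2000.

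[4] P. C. Gilmore, R. E. Gomory. Sequencing a one state-variable machine: a solvable case of the traveling salesman problem. *Operations Research* 12(5), 1964.

[5] R. E. Burkard, V. G. Deineko, R. van Dal, J. A. A. van der Veen, G. J. Woeginger. Well-solvable special cases of the traveling salesman problem: a survey. *SIAM Review* 40(3), 1998.

[6] S. Roth, S. Jäger, N. Lindner, A. Schöbel. Optimizing travel time and regenerative energy for periodic timetables. arXiv:2605.02355, 2026.

[7] G. L. Vairaktarakis. On Gilmore–Gomory's open question for the bottleneck TSP. *Operations Research Letters* 31(6), 2003.

[8] J. Plesník. The NP-completeness of the Hamiltonian cycle problem in planar digraphs with degree bound two. *Information Processing Letters* 8(4), 1979.

[9] M.-Y. Kao, M. Sanghi. An approximation algorithm for a bottleneck traveling salesman problem. *Journal of Discrete Algorithms* 7(3), 2009.

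[10] T. Eiter, H. Mannila. Computing discrete Fréchet distance. Technical Report CD-TR 94/64, TU Wien, 1994.

[11] A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.

[12] U. Feige. A threshold of ln n for approximating set cover. *Journal of the ACM* 45(4), 1998.

[13] M. Sekanina. On an ordering of the set of vertices of a connected graph. *Publications of the Faculty of Science, University of Brno* 412, 1960.

## A Proof of Lemma 3

Fix a link $uv$. Call the nodes up to $u$ *left* and the nodes from $v$ onward *right*. Suppose that $t\sim s$ for a left destination $t$ and a right origin $s$. Slots are nondecreasing along the alignment, so
$$s(v)-t(u)\le s-t\le e,\qquad t(u)-s(v)\le t(u)-s(u)\le e.$$
Thus the link is forward. Symmetrically, if a right destination is within $e$ of a left origin, then the link is backward.

1. If the link is non-diagonal, then $t(u)$ and $t(v)$ share a slot, or $s(u)$ and $s(v)$ do. Since $t(u)\sim s(u)$ and $t(v)\sim s(v)$, the link is two-way. If the link is diagonal, then both sides contain real ends. The block is connected, so an edge of $B$ joins the two sides, and the link is forward or backward.

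2. The left side has equally many destinations and origins. So $M$ has as many pairs with a left destination and a right origin as pairs with a right destination and a left origin. If this number is positive, the link is two-way. Hence no pair of $M$ crosses a one-way link, and in particular no pair leaves a sealed interval. ∎

## B Proof of Lemma 4

Process the components of the forest one at a time. We maintain the invariant that two original subtours lie in the same current cycle exactly when the processed edges of $F$ connect them.

The nodes of the next component lie on different current cycles, since otherwise $F$ would contain a cycle after contraction. For each of these nodes $u$, remove the connection from $t(u)$ to $s(u)$. This opens its cycle into a path from $s(u)$ to $t(u)$. Now connect $t(u)$ to $s(v)$ whenever $v$ immediately follows $u$ in the given cyclic order. The paths merge into one cycle, and the invariant is preserved.

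At the end, one cycle contains all real and dummy jobs, and each transition has length at most $\beta$. Delete the $k$ dummy jobs, or cut the cycle anywhere if $k=0$. At most $\max\{1,k\}$ chains remain, and we concatenate them. ∎

## C Proof of Lemma 5

A component of the forest is a sequence $v_1,\dots,v_\ell$ of consecutive nodes of one alignment. The case $\ell=1$ is immediate.

*Adjacent nodes.* Let $x,y$ be adjacent nodes, in either order. By Lemma 3, either $t(x)\sim s(y)$ or $t(x)\sim s(x)\sim t(y)\sim s(y)$. Thus $|t(x)-s(y)|\le3e$. This settles $\ell=2$.

*Skipping a node.* Let $x,y,z$ be consecutive from left to right. If at least one of the two links at $y$ is forward, then $|t(x)-s(z)|\le3e$, by one of the following walks.

| Link $xy$ | Link $yz$ | Walk |
|---|---|---|
| forward | forward | $t(x)\sim s(y)\sim t(y)\sim s(z)$ |
| forward | backward | $t(x)\sim s(y)\sim t(z)\sim s(z)$ |
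| backward | forward | $t(x)\sim s(x)\sim t(y)\sim s(z)$ |

Symmetrically, if at least one of the links is backward, then $|t(z)-s(x)|\le3e$. So every interior node can be skipped in at least one direction. It can be skipped in both directions unless its two links are one-way with the same direction. In that case we call it *critical*.

*Only $v_2$ can be critical.* Let $v_r$ be critical. Its two links lie in one maximal sequence of one-way links with the same direction. Both are in the tree, so they belong to different groups. The sequence was cut into pairs from the left, so $v_{r-1}v_r$ is the second link of a pair. The first link of that pair is then not in the tree. Hence $v_{r-1}$ is the first node of the component, and $r=2$.

Now take the cyclic order $v_1,v_3,v_5,\dots,v_6,v_4,v_2$, which visits the odd indices upward and the even indices downward. Each transition joins adjacent nodes or skips one node, and each interior node is skipped once. Reverse the order if necessary, so that $v_2$ is skipped in a permitted direction. All other interior nodes permit both directions. ∎

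## D Proof of Lemma 9

If $Q$ is a single end, its alignment has one dummy and no sealed interval, and $u(Q)=1$. Assume from now on that $Q$ has at least two ends.

*Step 1: an alignment from the optimum.* For each end $z\in Q$ unmatched by $M^*$, create a dummy copy of one of its neighbors in $B$, and match $z$ to that copy. Together with the pairs of $M^*$ in $Q$, this gives a perfect matching $\widehat M$ of the enlarged block, and all its pairs satisfy $t\sim s$.

List the destinations in sorted order, with the copies of each end immediately after it. Do the same for the origins. The $r$-th destination and the $r$-th origin are within distance $e$. Indeed, if the origin were more than $e$ to the right of the destination, then $\widehat M$ would match the first $r$ destinations into the first $r-1$ origins. The other case is symmetric.

Pairing by rank therefore gives an alignment $W$ with $d(W)=u(Q)$. By Lemma 3, $\widehat M$ matches the ends of each sealed interval of $W$ among themselves. These ends are real, so $M^*$ does the same.

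*Step 2: the optimum pays for each trap.* Let $X$ witness a trap of $W$. Suppose that $u(T)=0$ for every $T\in\mathcal R(Q)$ that meets $X$. Then $M^*$ restricts to a perfect matching of each such $T$. Applying Lemma 3 to $W_T$ shows that $M^*$ matches the ends of $X\cap T$ among themselves. By Step 1, the same holds for $X\cap Q$. This contradicts (M2).

Hence $X$ meets some $T\in\mathcal R(Q)$ with $u(T)>0$. A passive block has equally many origins and destinations, so $u(T)\ge2$.

*Step 3: disjoint traps are paid for in different blocks.* Let $X$ and $X'$ witness two disjoint traps of $W$. Suppose that some block of $\mathcal R(Q)$ meets both sets, and choose such a block $T$ closest to $Q$ in the tree. Both sets contain the anchor of $T$. They are closed, so both contain its mate, which lies in the parent of $T$. By the choice of $T$, that parent is $Q$. The two traps then share an end, a contradiction.

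Let $\nu$ be the largest number of pairwise disjoint traps of $W$. Steps 2 and 3 give
$$2\nu\le\sum_{T\in\mathcal R(Q)}u(T).$$

*Step 4: removing the traps.* Traps are intervals, so there is a set of at most $\nu$ nodes that meets all of them. To find it, repeatedly select the last node of the earliest-ending trap not yet met. Directly after each selected node, insert a repetition of its index pair. Each inserted node consists of two dummies, so the new alignment $W'$ satisfies $d(W')\le u(Q)+2\nu$.

Let $I$ be a sealed interval of $W'$. It contains no inserted node. It contains no selected node either, because a selected node has a two-way link to its repetition. A repetition occupies the same slots as its original, so the boundary links of $I$ have the same types in $W$ as in $W'$. Thus $I$ is a sealed interval of $W$ that avoids all selected nodes, and so it has no witness. Hence $W'$ is trap-free. ∎

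## E Proof of Lemma 10

Suppose that $k=0$. Then every block is passive, each whole alignment is a sealed interval, and the region of the root contains all other blocks. The set of all ends then witnesses a trap in the alignment of the root, a contradiction. So $k\ge1$, and the subtour $C_0$ exists.

Consider the multigraph whose vertices are the subtours and whose edges are the links. Partition its vertices into nonempty classes $X_0,X_1,\dots,X_h$, with $C_0\in X_0$. Call a link *crossing* if its nodes lie in different classes. By Lemma 6, it suffices to show that the crossing links meet at least $h$ groups. We use induction on $h$, the case $h=0$ being trivial.

If some two-way link is crossing, merge its two classes. By induction, the links that still cross meet at least $h-1$ groups, and the two-way link supplies one more. So assume that all crossing links are one-way.

Cut every alignment at its crossing links into *pieces*. Each piece lies in one class. All dummies lie in $X_0$, so every piece outside $X_0$ is a sealed interval. Call a piece *anchored* if it lies in a passive non-root block and contains the anchor of that block. Call it *counted* if it is neither anchored nor in $X_0$.

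*Claim: each class $X_i$ with $i\ge1$ contains at least two counted pieces.*

Let $X$ be the set of ends on the subtours of $X_i$. It is nonempty and closed. Among the blocks that meet $X$, choose a block $Q$ of minimum depth, and let $I$ be a piece of $X_i$ in $Q$. If $I$ were anchored, then $X$ would meet the parent of $Q$. So $I$ is counted.

Suppose that $I$ is the only counted piece of $X_i$. The preceding argument applies to every piece of $X_i$ in $Q$, so $X\cap Q$ is exactly the set of ends of $I$. Let $T\ne Q$ be another block that meets $X$. All pieces of $X_i$ in $T$ are anchored. Hence $T$ is a passive non-root block, and $X\cap T$ is the set of ends of a single sealed interval containing the anchor.

Since $X$ is closed, it also meets the parent of $T$. We can repeat this argument as long as the current block differs from $Q$. The ascent must end, so it reaches $Q$ through passive blocks, and $T\in\mathcal R(Q)$. Thus $X$ witnesses that $I$ is a trap of $W_Q$. This contradiction proves the claim.

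In each block, the number of crossing links is the number of pieces minus one. Every non-root block has a piece that is not counted: a piece containing a dummy if the block is active, and the anchored piece if it is passive. So a non-root block has at least as many crossing links as counted pieces, and the root block has at most one fewer.

By the claim, there are at least $2h-1$ crossing links. Each group has at most two links, so the crossing links meet at least $\lceil(2h-1)/2\rceil=h$ groups. ∎
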